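# Locating a Minisum Annulus: The Three-Point Property for Log-Concave Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A minisum circle, or a minisum annulus of given width, may have only two demand points on its boundary. In experiments it nearly always has three, and the usual heuristic assumes that it does. We prove this three-point property for convex demand regions, in every dimension $d\ge2$.

Let $n$ equally weighted points be drawn independently and uniformly from a convex body in $\mathbb R^d$. Suppose that every annulus of the given width leaves at least a fraction $\delta>0$ of the body uncovered, which is automatic for circles and spheres. Then, with probability at least $1-Ce^{-cn}$, an optimal annulus exists and every optimal annulus has exactly $d+1$ points on its boundary. The constants depend only on $d$ and $\delta$. For a general log-concave density under the same condition, the failure probability decays faster than every power of $n$. The main tool is a sharp lower bound on the Hessian of the Weber objective of a log-concave measure.

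Convexity cannot be omitted. For uniform demand on a thin oval ring, the heuristic fails with probability bounded away from zero as $n\to\infty$.

# Chapter 1. Introduction

## 1.1 Introducing Incidence Properties

In the Weber problem, a point is located so as to minimize the sum of its weighted distances to given demand points. The same objective is used when the new facility is a line, a circle or an annulus. For these facilities the basic tool is an **incidence property**, which says that an optimal facility passes through a certain number of demand points. A line has two parameters, and some minisum line passes through two demand points. The line problem is therefore solved by enumerating pairs.

The minisum circle, studied by Drezner *et al.* [8], has three parameters. Brimberg *et al.* [7] proved that an optimal circle passes through two demand points, but a third cannot be guaranteed. Alkhalifa [1] extended the two-point property to the annulus of given width, which serves the points it covers at no cost (see also Alkhalifa and Brimberg [2]). Higher dimensions are treated by Nievergelt [18] and Körner [15].

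With only two points known, a nonconvex function must still be minimized numerically along bisectors and hyperbolas. Such searches can stop at a local minimum, as reported in [1]. Har-Peled [11] gives a fast $(1+\varepsilon)$-approximation for the circle problem.

## 1.2 The Three-Point Question

Both [7] and [1] use a heuristic that examines only facilities with three demand points on the boundary. Its support is experimental. Among 900 random instances in a square, Alkhalifa found just five with a two-point optimum, and none of these had 30 or more points. Does the heuristic become exact as the number of points grows?

To our knowledge, this has not been proved for any convex region. The nearest result we know concerns a different, convex problem. Henze and Klatt [12] show that the smallest enclosing circle of certain rotationally symmetric samples is supported by three points with probability tending to one.

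General position does not settle the question. Move a circle while keeping two demand points on it. The slope of the objective jumps whenever a third point is crossed, and it also changes smoothly between crossings. Both effects have order $n$ per unit of movement. If the smooth change is positive, the minimum can fall between two crossings.

The smooth change is the difference between the curvatures of two Weber objectives, one for the outer points and one for the inner points. We show that for log-concave demand the inner curvature is the larger one, in every direction. The proof does not need the location or the uniqueness of the optimum. For circles it gives the following statement.

> *There are absolute constants $C,c>0$ such that, for $n$ independent uniform points of equal weight in any planar convex body, a minisum circle exists and every minisum circle passes through exactly three of the points, with probability at least $1-Ce^{-cn}$.*

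## 1.3 Overview

Chapter 2 proves the curvature inequality and a deterministic incidence property for demand that is close to a log-concave distribution (Theorem 2.1). Chapter 3 deduces the result for random demand (Theorem 3.1). Chapter 4 gives a criterion for other distributions with a regular optimum, and an example where the heuristic does not become exact. Chapter 5 concludes.

# Chapter 2. The Minisum Annulus for Log-Concave Demand

## 2.1 Notation

Distances are Euclidean, and $d\ge2$.

a) *Parameters*

- $D_1,\dots,D_n\in\mathbb R^d$ are distinct demand points.
- $w_i>0$ are their weights, normalized by $\sum w_i=1$.
- $\nu$ is the probability measure with mass $w_i$ at $D_i$.
- $t\ge0$ is the width. The case $t=0$ is the circle or sphere problem.

b) *Decision Variables*

A **facility** is a set $\{P:0\le\rho(P)\le t\}$ of one of two kinds:

- an **annulus**, with $\rho(P)=|P-X|-r$, centre $X$ and inner radius $r\ge0$;
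- a **strip**, with $\rho(P)=\omega\cdot P-c$ and $|\omega|=1$.

Its **boundary** is the set where $\rho\in\{0,t\}$. For an annulus we write $u(P)=(P-X)/|P-X|$.

c) *Objective Function*

The distance from $P$ to the facility is $L(\rho(P))$, where $L(s)=\max\{-s,0,s-t\}$. We minimize
$$f=\sum_i w_iL(\rho(D_i)).$$

The functions $\rho$ are 1-Lipschitz. Any sequence of them with $\rho(0)$ bounded has a subsequence converging locally uniformly to another one. Hence an optimal facility exists.

A **slope** of $D_i$ is a number $\sigma_i\in\partial L(\rho(D_i))$. It is $-1$ if $\rho(D_i)<0$, it is $0$ if $0<\rho(D_i)<t$, and it is $+1$ if $\rho(D_i)>t$. In all cases $|\sigma_i|\le1$ and $\sigma_i\rho(D_i)\ge0$.

d) *Demand Distributions*

A probability measure is **log-concave** if it has a log-concave density on the affine hull of its support. Examples are Gaussian measures and uniform measures on convex bodies. A measure is **isotropic** if it has mean zero and identity covariance. We use three standard facts.

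- Log-concavity is preserved by weak limits and by conditioning on convex sets (Borell [5]).
- The moments of each order of isotropic log-concave measures are bounded in terms of $d$ and the order [5]. These measures therefore form a weakly compact set.
- A convex body whose uniform measure is isotropic lies in the ball of radius $d+1$ about the origin (Kannan *et al.* [14]).

We metrize weak convergence by $\beta(\nu,\mu)=\sup|\int\psi\,d\nu-\int\psi\,d\mu|$, over 1-Lipschitz functions with $|\psi|\le1$.

## 2.2 Properties

The first lemma is a second-order optimality condition of the type given by Ben-Tal and Zowe [3]. Part (b) parallels Lemma 2.2 of [1].

**Lemma 2.1.** *Suppose an optimal facility has at most $d$ demand points on its boundary.*

(a) *If it is an annulus with $r>0$, then $X$ is not a demand point. Moreover, there are slopes $\sigma_i$ and a unit vector $e$ such that, with $v=e\cdot u$,*
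$$\sum w_i\sigma_i=0,\qquad \sum w_i\sigma_iu(D_i)=0,\qquad \sum w_i\sigma_i\frac{1-v(D_i)^2}{|D_i-X|}\ge0. \tag{2.1}$$

(b) *If it is a strip, then all uncovered demand points lie on one line.*

*Proof.* Suppose nearby facilities are described by $\theta\in\mathbb R^{d+1}$, with the optimum at $\theta_0$. Suppose also that each $\rho_i(\theta)=\rho(D_i)$ is smooth, with $\partial\rho_i/\partial\theta_{d+1}=-1$.

Choose $h\ne0$ orthogonal to $\nabla\rho_i$ for all boundary points, with its first $d$ coordinates not all zero. The last condition is automatic if there is a boundary point. For $z\in\mathbb R^{d+1}$ put $\theta(s)=\theta_0+sh+s^2z/2$. The boundary values $\rho_i$ do not change to first order, and $L$ is affine near the other values. Thus
$$f(\theta(s))+f(\theta(-s))-2f(\theta_0)=s^2\max_\sigma\sum w_i\sigma_i\big(\nabla^2\rho_i(h,h)+\nabla\rho_i\cdot z\big)+o(s^2),$$
where $\sigma$ ranges over the compact box of slopes. The maximum is nonnegative for every $z$. By the minimax theorem, one $\sigma$ serves for all $z$, and so
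$$\sum w_i\sigma_i\nabla\rho_i=0,\qquad \sum w_i\sigma_i\nabla^2\rho_i(h,h)\ge0. \tag{2.2}$$

(a) Take $\theta=(X,r)$, and scale $h$ so that its first $d$ coordinates form a unit vector $e$. If $D_j=X$, then $D_j$ is not a boundary point, and the second difference above, with $z=0$, is $-2w_j|s|+O(s^2)<0$. This contradicts optimality. Hence all $\rho_i$ are smooth, and (2.2) is (2.1).

(b) Place the origin on the hyperplane $\rho=0$ and consider
$$\rho(P)=\frac{|\omega+\lambda P|-1}{\lambda}-c. \tag{2.3}$$
This extends smoothly to $\lambda=0$, where it describes a strip. For small $\lambda\ne0$, $L(\rho)$ is the distance to an annulus with centre $-\omega/\lambda$; for $\lambda<0$ use $L(s)=L(t-s)$. With $y=\omega\cdot P$ and $P^\perp=P-y\omega$,
$$\rho=y-c+\tfrac12\lambda|P^\perp|^2-\tfrac12\lambda^2y|P^\perp|^2+O(\lambda^3).$$
Use coordinates $(\lambda,\xi,c)$, where $\omega=(\omega_0+\xi)/|\omega_0+\xi|$ and $\xi\perp\omega_0$. For $h=(a,\tau,b)$, the expansion gives at the strip
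$$\nabla^2\rho_i(h,h)=-\rho_i\,|\tau+aD_i^\perp|^2 .$$
Now $\sigma_i\rho_i\ge0$, strictly for uncovered points. By (2.2), these points satisfy $\tau+aD_i^\perp=0$. Since $(a,\tau)\neq0$, this equation defines a line or the empty set. □

The next lemma is a weighted variance inequality in the tradition of Brascamp and Lieb [6] and Bobkov and Ledoux [4]. Here the weight comes from an arbitrary concave function, unrelated to the density. The reduction to segments is the method of Payne and Weinberger [19] and Lovász and Simonovits [16], in the extreme-point form of Fradelizi and Guédon [10].

**Lemma 2.2.** *Let $\pi$ be a log-concave probability measure with compact support. Let $\varphi$ be a concave $C^2$ function on $\mathbb R^d$ that is nonnegative on the support. Let $g\in C^1$, and let $\Gamma\ge0$ be continuous, with*
$$(\partial_\tau g)^2\le\Gamma\cdot(-\partial_\tau^2\varphi)\quad\text{for every direction }\tau .$$
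*Then $\operatorname{Var}_\pi g\le\int\varphi\,\Gamma\,d\pi$.*

*Proof.* (i) **$\pi$ has a density $q$ on a segment $[a,b]$.** We may take $[a,b]$ to be the support. For $a<s<s'<b$, let $m_1,m_2,m_3$ be the masses of $[a,s]$, $[s,s']$, $[s',b]$. Define symmetric kernels by
$$K(s,s')=m_1m_3,\qquad G(s,s')=\frac{(s-a)(b-s')}{b-a}.$$
We claim that
$$K(s,s')\le\sqrt{q(s)q(s')}\;G(s,s'). \tag{2.4}$$
The diagonal case is a form of the cross-ratio inequality in [17].

Replace $q$ by the function $ke^{2\gamma x}$ that agrees with it at $s$ and $s'$. By log-concavity, $m_1$ and $m_3$ do not decrease and $m_2$ does not increase. So the ratio $m_1m_3/(m_1+m_2+m_3)$, initially equal to $K$, does not decrease. Its new value is
$$\sqrt{q(s)q(s')}\;\frac{S(s-a)\,S(b-s')}{S(b-a)},\qquad S(x)=\frac{\sinh\gamma x}{\gamma},$$
with $S(x)=x$ if $\gamma=0$. On $x\ge0$ the function $\log(S(x)/x)$ is convex, nondecreasing and zero at $0$. It is therefore superadditive, and (2.4) follows.

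Put $\psi=-\varphi''$. The hypothesis and the arithmetic–geometric mean inequality give
$$\sqrt{q(s)q(s')}\,|g'(s)g'(s')|\le\tfrac12\big[q(s)\Gamma(s)\psi(s')+q(s')\Gamma(s')\psi(s)\big].$$
The kernel $G$ is the Green function of $[a,b]$. Hence $\int G(s,s')\psi(s')\,ds'$ equals $\varphi(s)$ minus the affine interpolant of its end values, and is at most $\varphi(s)$. The kernel $K$ is the covariance of the indicators of $[s,b]$ and $[s',b]$. Therefore
$$\operatorname{Var}_\pi g=\iint K(s,s')g'(s)g'(s')\,ds\,ds'\le\int q\,\Gamma\varphi\,ds .$$

(ii) **General $\pi$.** Put $m=\int g\,d\pi$ and $\Psi=\varphi\Gamma-(g-m)^2$. Consider all log-concave probability measures on the support of $\pi$ under which $g$ has mean $m$. They form a weakly compact set. Among those minimizing $\int\Psi$, choose one, $\pi_0$, whose barycentre has the largest norm.

Suppose the support of $\pi_0$ has dimension at least two. Within its affine hull, rotate a half-space about a relative interior point of the support. The $\pi_0$-integral of $g-m$ over the half-space is continuous and changes sign after a half turn, so it vanishes in some position.

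The two conditional measures then belong to our set, and both are minimizers. Their barycentres are distinct, and that of $\pi_0$ lies strictly between them. One of them has larger norm, a contradiction.

Thus $\pi_0$ is a point mass or falls under (i). In both cases $\int\Psi\,d\pi\ge\int\Psi\,d\pi_0\ge0$. □

**Lemma 2.3.** *Let $\pi$ have a log-concave probability density on $\mathbb R^d$, supported in the ball $|P-X|\le r$. For every unit vector $e$, with $v=e\cdot u$,*
$$\int\frac{1-v^2}{|P-X|}\,d\pi\ \ge\ \frac1r\Big(1-\Big(\int v\,d\pi\Big)^2\Big). \tag{2.5}$$

*Proof.* Take $X=0$, $V(P)=\sqrt{|P|^2+\varepsilon^2}$ and $r_\varepsilon=\sqrt{r^2+\varepsilon^2}$. Put
$$g=e\cdot\nabla V,\qquad\varphi=r_\varepsilon-V,\qquad\Gamma=\nabla^2V(e,e)=(1-g^2)/V .$$
The hypothesis of Lemma 2.2 is the Cauchy–Schwarz inequality for the form $\nabla^2V$. The conclusion rearranges to
$$1-\Big(\int g\,d\pi\Big)^2\le r_\varepsilon\int\frac{1-g^2}{V}\,d\pi .$$
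The density is bounded and $d\ge2$, so $1/|P|$ is integrable. Let $\varepsilon\to0$ and use dominated convergence. □

**Note.** *For the Weber objective $W(X)=\int|P-X|\,d\pi$, inequality (2.5) reads $r\,\nabla^2W\succeq \mathrm{Id}-\nabla W\nabla W^{T}$. Equality holds for the uniform measure on the ball. The next proof needs this exact constant.*

Let $\mu$ be a measure with mean $p$ and covariance $T^2$, where $T$ is symmetric and positive definite. We write $\bar\mu$ and $\bar\nu$ for the images of $\mu$ and $\nu$ under $P\mapsto Y=T^{-1}(P-p)$.

**Theorem 2.1.** *For every $d\ge2$, $\delta>0$ and $M<\infty$ there is $\eta_0>0$ with the following property. Let $\mu$ have a log-concave density on $\mathbb R^d$, and let every annulus of width $t$ have $\mu$-measure at most $1-\delta$. If the demand satisfies*
$$\beta(\bar\nu,\bar\mu)\le\eta_0\qquad\text{and}\qquad\int|Y|^6\,d\bar\nu\le M,$$
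*then every optimal facility has at least $d+1$ demand points on its boundary.*

*Proof.* Suppose not. Take counterexamples indexed by $k$, with $\beta(\bar\nu_k,\bar\mu_k)\to0$ and optimal facilities $\rho_k$ having at most $d$ boundary points. We pass to subsequences freely.

Translate and dilate so that $\mu_k$ has mean zero and $\|T_k\|=1$. Let $\varepsilon_k$ be the least eigenvalue of $T_k$. We may assume that $T_k\to T\neq0$, and that $\bar\mu_k$ and $\bar\nu_k$ converge to an isotropic log-concave $\bar\mu$. Since $\bar\mu$ has a density, the largest demand weight carried by a line tends to zero.

Strips are limits of annuli, so they too have $\mu_k$-measure at most $1-\delta$. Consider the centred strip normal to an eigenvector for $\varepsilon_k$. Chebyshev's inequality gives $t_k\le2\varepsilon_k/\sqrt\delta$, and this strip costs $O(\varepsilon_k)$. Put $R_k(Y)=\rho_k(T_kY)/\varepsilon_k$. Optimality and the bound $|s|\le L(s)+t_k$ give
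$$\int|R_k|\,d\bar\nu_k=O(1). \tag{2.6}$$

In each case below we show that $R_k$ converges locally uniformly to a convex function $R$ whose level sets are null. Let $t_k/\varepsilon_k\to t_\infty$, and put
$$I=\{R<0\},\qquad O=\{R>t_\infty\}.$$
Weak convergence then has the following consequences.

- The uncovered weight tends to $\bar\mu(I\cup O)\ge\delta$.
- Let $\psi_k\to\psi$ locally uniformly off a closed null set, with $\psi$ continuous there and $|\psi_k|\le C(1+|Y|^4)$. By the moment bound, for any slopes,
$$\sum w_i\sigma_i\psi_k(Y_i)\to\int_O\psi\,d\bar\mu-\int_I\psi\,d\bar\mu .$$
- For nonnegative $\psi_k$ without the growth bound, the sums over inner and over outer points have lower limits at least the corresponding integrals.

In particular, whenever (2.1) holds, $\bar\mu(I)=\bar\mu(O)=\alpha\ge\delta/2$.

(i) **The facilities are strips.** Each $R_k$ is affine, with gradient of length at least $1$. Its coefficients are bounded: otherwise normalizing them in (2.6) would give a nonzero affine function that vanishes $\bar\mu$-almost everywhere. So $R_k$ converges to a nonconstant affine function, and the uncovered weight is at least $\delta-o(1)$. By Lemma 2.1(b) this weight lies on a line, a contradiction.

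(ii) **The facilities are annuli with bounded centres.** By (2.6) the radii are also bounded, so $(X_k,r_k)\to(X,r)$. If $\varepsilon_k\to0$, then (2.6) forces the nonzero polynomial $|TY-X|^2-r^2$ to vanish almost everywhere, which is impossible. Hence $T$ is invertible and $R_k$ converges as required. We work with $P=TY$.

If $r_k=0$, increasing the radius shows that the uncovered weight is at most the weight at $X_k$. This is impossible for large $k$. So Lemma 2.1(a) applies. Let $e_k\to e$.

As $\alpha>0$, we have $r>0$. Write $E_I$ and $E_O$ for conditional means under $\bar\mu$. In the limit, (2.1) gives
$$E_Iv=E_Ov=:m,\qquad E_I\frac{1-v^2}{|P-X|}\le E_O\frac{1-v^2}{|P-X|}.$$
On $O$ we have $|P-X|>r$, and $v^2<1$ almost everywhere. By Jensen's inequality and Lemma 2.3,
$$E_O\frac{1-v^2}{|P-X|}<\frac{1-E_Ov^2}{r}\le\frac{1-m^2}{r}\le E_I\frac{1-v^2}{|P-X|},$$
a contradiction.

(iii) **The centres tend to infinity.** Put $\lambda_k=1/|X_k|$ and $\omega_k=-\lambda_kX_k\to\omega$. Then $\rho_k$ has the form (2.3), with $c_k$ bounded by (2.6). In particular $r_k\to\infty$. Let $\Pi$ be the orthogonal projection onto $\omega^\perp$. We have
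$$\rho_k(P)=\omega_k\cdot P-c_k+\lambda_kq_k(P),\qquad 0\le q_k\le\tfrac12|P|^2,\qquad q_k\to\tfrac12|\Pi P|^2$$
locally uniformly.

The matrix $B=\Pi T$ is nonzero. This is clear if $T$ is invertible. Otherwise $\varepsilon_k\to0$, so (2.6) forces $T\omega=0$, and then $B=T$.

Let $s_k=|T_k\omega_k|+|c_k|+\lambda_k$. The functions $\rho_k(T_kY)/s_k$ converge to a nonzero polynomial, so (2.6) gives $s_k=O(\varepsilon_k)$. Also $|T_k\omega_k|\ge\varepsilon_k$. It follows that
$$R_k\to R=\ell\cdot Y-c+\tfrac12\kappa|BY|^2,\qquad|\ell|\ge1,\qquad\kappa=\lim\lambda_k/\varepsilon_k\in[0,\infty).$$

Take $e_k$ and the slopes from Lemma 2.1(a). Write $e_k=m_k\omega_k+b_k$ with $b_k\perp\omega_k$, and put $\eta_k=|b_k|+\lambda_k$. Let
$$b=\lim b_k/\eta_k,\qquad a=\lim m_k\lambda_k/\eta_k .$$
If $b=0$, then $|a|=1$. Hence $b-aBY\ne0$ for almost every $Y$.

With $P=T_kY$, we have $|u_k-\omega_k|\le2\lambda_k|Y|$ and $(u_k-\omega_k)/\lambda_k\to BY$. Moreover,
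$$v_k-m_k=b_k\cdot(u_k-\omega_k)-\tfrac12m_k|u_k-\omega_k|^2 .$$
Therefore
$$g_k:=\frac{v_k-m_k}{\lambda_k\eta_k}\to g:=b\cdot BY-\tfrac12a|BY|^2,\qquad|g_k|\le2|Y|+2|Y|^2 .$$
Expanding $v_k^2$ gives
$$\frac{1-v_k^2}{\eta_k^2}=\frac{|b_k|^2}{\eta_k^2}-\frac{2m_k\lambda_k}{\eta_k}g_k-\lambda_k^2g_k^2\ \to\ |b-aBY|^2=:\Gamma. \tag{2.7}$$

The two equations in (2.1) give $\sum w_i\sigma_i=\sum w_i\sigma_ig_k(Y_i)=0$. Multiply the inequality in (2.1) by $r_k=|D_i-X_k|-\rho_k(D_i)$, use (2.7), and divide by $\varepsilon_k\lambda_k\eta_k^2$. We obtain
$$-\frac{\lambda_k}{\varepsilon_k}\sum w_i\sigma_i\,g_k(Y_i)^2\ \ge\ \sum w_i\sigma_iR_k(Y_i)\,\frac{1-v_k(D_i)^2}{\eta_k^2}\cdot\frac1{\lambda_k|D_i-X_k|}.$$
Every term on the right is nonnegative, and $\lambda_k|P-X_k|\to1$ locally uniformly. In the limit, $g$ has the same mean on $I$ as on $O$, and
$$\kappa\alpha\,(\operatorname{Var}_Ig-\operatorname{Var}_Og)\ \ge\ \int_I|R|\,\Gamma\,d\bar\mu+\int_O|R|\,\Gamma\,d\bar\mu. \tag{2.8}$$

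Finally, $\partial_\tau g=(b-aBY)\cdot B\tau$ and $\partial_\tau^2R=\kappa|B\tau|^2$. So Lemma 2.2 applies to $\sqrt\kappa\,g$, with $\varphi=-R$, on the intersection of the convex set $I$ with any large ball. Letting the ball grow gives
$$\kappa\alpha\operatorname{Var}_Ig\le\int_I|R|\,\Gamma\,d\bar\mu .$$
The last integral in (2.8) is strictly positive, so this is a contradiction. □

**Note.** *Theorem 2.1 assumes neither independence nor general position. For example, it applies to sufficiently fine grids in a convex body that satisfies the width condition.*

# Chapter 3. Finding the Optimal Annulus

## 3.1 An Enumeration Algorithm

The three-point heuristic takes the following form in $\mathbb R^d$.

**step 1** Choose $d+1$ affinely independent demand points, and assign $t_i\in\{0,t\}$ to each.

**step 2** Solve $|D_i-X|^2=(r+t_i)^2$ for these points, keeping the solutions with $r\ge0$.

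**step 3** Repeat for all choices, and return the candidate of least cost.

In step 2, subtracting one equation from the others expresses $X$ as an affine function $X(r)$. One equation of degree at most two remains. It is not an identity, since otherwise $D_i=X(-t_i)$ for all the chosen points, and there would be at most two of them. Thus there are at most $2^{d+2}\binom n{d+1}$ candidates. For fixed $d$, the algorithm uses $O(n^{d+2})$ arithmetic operations, comparisons and square roots.

Let $N=1/\sum w_i^2$ be the effective number of demand points. For equal weights, $N=n$.

**Theorem 3.1.** *Let $D_1,\dots,D_n$ be independent with a common log-concave density on $\mathbb R^d$, and let the weights be deterministic. Suppose every annulus of width $t$ has probability at most $1-\delta$, where $\delta>0$. (For $t=0$ this holds with $\delta=1$.) Let $\mathcal E$ be the event that*

- *every optimal facility is an annulus of finite radius with exactly $d+1$ demand points on its boundary, and*
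- *the enumeration algorithm returns an optimal facility.*

*Then the following hold.*

(a) *If the density is uniform on a convex body, then $\Pr(\mathcal E)\ge1-Ce^{-cN}$, where $C,c>0$ depend only on $d$ and $\delta$.*

(b) *In general, for every integer $q\ge1$, $\Pr(\mathcal E)\ge1-C_qN^{-q}$, where $C_q$ depends only on $d$, $\delta$ and $q$.*

*Proof.* Choose $M\ge(d+1)^6$ that exceeds by at least $1$ the sixth moment of every isotropic log-concave measure. Take $\eta_0$ from Theorem 2.1.

By Chebyshev's inequality, one fixed ball carries all but $\eta_0/10$ of every isotropic measure. On this ball, the test functions defining $\beta$ have a finite uniform $(\eta_0/10)$-net. Apply Hoeffding's inequality [13] to the members of the net, extended by zero, and to the indicator of the ball. This gives
$$\Pr\big(\beta(\bar\nu,\bar\mu)>\eta_0\big)\le Ce^{-cN}.$$

In case (a) the moment condition of Theorem 2.1 always holds. In case (b), the Marcinkiewicz–Zygmund inequality bounds the $2q$-th moment of $\sum w_i(|Y_i|^6-E|Y_i|^6)$ by $C_q(\sum w_i^2)^q$. So the moment condition fails with probability at most $C_qN^{-q}$. Outside these events, every optimal facility has at least $d+1$ boundary points.

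The $(d+2)$-tuples lying on the boundary of some annulus are smoothly parametrized by $(d+1)+(d+2)(d-1)=d(d+2)-1$ variables. They form a null set. Likewise, the $(d+1)$-tuples on the boundary of some strip depend on $d(d+1)-1$ variables and form a null set. Finally, any $d+1$ demand points are almost surely affinely independent. So every optimal facility is an annulus with exactly $d+1$ boundary points, and it is among the candidates. □

## 3.2 Examples

**Example 3.1.** The part of a circle inside a planar convex body is no longer than the perimeter of the body. Integrating over the radii shows that we may take $\delta=1-t\cdot\text{perimeter}/\text{area}$ whenever this is positive. For the square of side $40$ and the width $t=2$ used in [1], this gives $\delta=0.8$. So for uniform points in that square, the probability of a two-point optimum decays exponentially in $n$.

**Example 3.2.** The two-point example in [1] has weights proportional to $50,50,1,1$, so $N\approx2.08$. If two points hold almost all the weight, $N$ stays near $2$ however many light points are added. Theorem 3.1 gives no guarantee for such instances.

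# Chapter 4. Demand That Is Not Log-Concave

## 4.1 A Curvature Criterion

In this chapter the $D_i$ are independent with law $\mu$, and all weights equal $1$. Write $\theta=(X,r)$, so that $\nabla_\theta\rho=-(u,1)$. Let $F=\int L(\rho)\,d\mu$. We call $\mu$ **regular** if:

- it has a bounded density with compact support;
- $F$ has a unique minimizer among all facilities, which is an annulus $\theta^*=(X^*,r^*)$ with $r^*>0$;
- $F$ has a positive definite Hessian at $\theta^*$;
- $X^*$ is outside the support, and the density is bounded below near the boundary of $\theta^*$.

With $\rho$ and $u$ taken at $\theta^*$, define the $d\times d$ matrix
$$H=\int L'(\rho(P))\,\frac{\mathrm{Id}-uu^T}{|P-X^*|}\,d\mu(P).$$
This is the outer curvature minus the inner curvature.

By compactness and uniqueness, if instances within the support converge weakly to $\mu$, then all their optimal facilities converge to $\theta^*$. Let $\hat\theta$ be a measurably chosen optimum for the sample. The **gap** of a point is its distance from the boundary of a given annulus. Constants in this chapter may depend on $\mu$ and $t$.

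**Lemma 4.1.** *If $\mu$ is regular, there is $k_0$ such that, for all large $n$, with probability at least $3/4$ fewer than $k_0$ points have gap at most $2/n$ at $\hat\theta$.*

*Proof.* Put $p=d+1$, and let $U$ be a small ball about $\theta^*$. Let
$$G_m(\theta)=\sum_{i\le m}L'(\rho_i)\nabla\rho_i ,$$
using right derivatives at the kinks of $L$. Its mean is $m\nabla F(\theta)$, and $|\nabla F(\theta)|\ge c|\theta-\theta^*|$ on $U$.

Esseen's inequality [9] states that $\sup_x\Pr(|Z-x|\le1)\le C\int_{|\xi|\le c_0}|Ee^{i\xi\cdot Z}|\,d\xi$, with $C=C(p,c_0)$. Our summands are bounded. Their covariance is uniformly positive definite on $U$, because inner and outer points occur in all directions. Their characteristic function therefore has modulus at most $e^{-c|\xi|^2}$ near zero, and
$$\sup_x\Pr(|G_m(\theta)-x|\le b)\le Cb^pm^{-p/2}\qquad(b\ge1).$$

Suppose $m|\nabla F(\theta)|\ge2b$ and $|G_m(\theta)|\le b$. Then one half of the sum deviates from its mean by at least $m|\nabla F(\theta)|/4$, and the other half lies in a ball of radius $b$ determined by the first. By independence and Hoeffding's inequality, this has probability at most $Cb^pm^{-p/2}e^{-cm|\theta-\theta^*|^2}$. The remaining $\theta\in U$ have volume at most $C(b/m)^p$. Hence
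$$\int_U\Pr(|G_m(\theta)|\le b)\,d\theta\le C(b/m)^p. \tag{4.1}$$

With probability $1-o(1)$, the ball of radius $1/n$ about $\hat\theta$ lies in $U$. Suppose this holds, and that at least $k_0$ points have gap at most $2/n$ at $\hat\theta$. At each $\theta$ in that ball, some number $k\ge k_0$ of points have gap at most $4/n$. The other points have the same slopes as at $\hat\theta$, and their gradients differ by $O(1/n)$. At $\hat\theta$ there are slopes with $\sum\sigma_i\nabla\rho_i=0$ (the argument for (2.2), with $h=0$). Thus $|G_n(\theta)|\le Ck$.

For fixed $\theta$ and $k$, a union bound over the $k$ points shows that this happens with probability at most
$$\frac{C^k}{k!}\Pr(|G_{n-k}(\theta)|\le C'k).$$
Integrate over $U$ and divide by the volume $cn^{-p}$ of the small ball. Use (4.1) for $k\le n/2$, and $n^p\le(2k)^p$ for $k>n/2$. The failure probability is at most $o(1)+C\sum_{k\ge k_0}C^kk^p/k!$, which is below $1/4$ for large $k_0$ and $n$. □

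**Theorem 4.1.** *Let $\mu$ be regular.*

(a) *If $H$ is negative definite, the enumeration algorithm is exact with probability at least $1-Ce^{-cn}$.*

(b) *If $H$ has a positive eigenvalue, there is $c>0$ such that, for all large $n$, with probability at least $c$ every optimal facility is an annulus with at most $d$ boundary points. In that event the algorithm returns no optimal facility.*

*Proof.* (a) Suppose instances converging to $\mu$ had optima with at most $d$ boundary points. Then (2.1) would give $e^THe\ge0$ for some unit vector $e$. So no such instance lies in a certain weak neighbourhood of $\mu$. Conclude as in Theorem 3.1.

(b) We add a fixed number of points to a sample of size $n$ so as to force the desired optimum. We then show that such configurations have probability bounded below.

(i) **The original points.** With probability at least $1/2$, the conclusion of Lemma 4.1 holds and the empirical measure is within a deterministic $o(1)$ of $\mu$. All estimates below are uniform on this event.

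Put $\gamma=1/(4k_0)$. We can change the radius of $\hat\theta$ by at most $1/n$ to obtain an annulus $\theta_0$ at which every gap is at least $\gamma/n$, since the excluded radii have total length less than $1/n$. Put
$$G=G_n(\theta_0),\qquad\Phi(z)=n\big[f(\theta_0+z/n)-f(\theta_0)\big].$$
Fewer than $k_0$ slopes change between $\hat\theta$ and $\theta_0$. So there is a constant $C_1$ with $|G|\le C_1$ and, by optimality of $\hat\theta$, $\Phi\ge-C_1$ everywhere. The last coordinate of $G$ is an integer. Writing $z=(z_X,z_r)$, we also have
$$\Phi(z)=G\cdot z+\tfrac12z_X^THz_X+o(1)\qquad(|z|\le\gamma/2). \tag{4.2}$$

(ii) **The added points.** Choose $e$ with $e^THe>0$, and affinely independent unit vectors $u_1,\dots,u_d$ in $e^\perp$. Put $a_j=-(u_j,1)$. The vectors orthogonal to all $a_j$ are the multiples of $(e,0)$. Positions below refer to the annulus $\theta_0$.

*Guide points.* Fix two lists $\sigma_1,\dots,\sigma_d\in(-1,1)\setminus\{0\}$, one with sum $0$ and one with sum $1$. Use the list that makes the last coordinate of $G+\sum\sigma_ja_j$ even. Place one point in each direction $u_j$, on the outer sphere if $\sigma_j>0$ and on the inner sphere otherwise. To first order, it adds at least $\sigma_ja_j\cdot z+c_1|a_j\cdot z|$ to $\Phi$, for a constant $c_1>0$.

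Since $e^THe>0$, we can fix $\zeta\in(0,\gamma/2]$ such that
$$c_1\sum_j|a_j\cdot z|+\tfrac12z_X^THz_X>0\qquad(0<|z|\le\zeta). \tag{4.3}$$
Indeed, write $z=s(e,0)+z'$ with $z'\perp(e,0)$. The left side is at least $c|z'|+\tfrac12s^2e^THe-C|z||z'|$.

*Balancing points.* Place $J$ uncovered points with a small fixed gap, where $J$ is a large even constant. An inner point has cost gradient $(u,1)$, and an outer point has $-(u,1)$. Every vector of length at most $J$ in $\mathbb R^d$ is a sum of $J$ unit vectors. So we can make these gradients sum to $-G-\sum\sigma_ja_j$.

*Wall points.* Put $\zeta'=\zeta/(2\sqrt d)$. In each of the $2d$ signed coordinate directions $u$, place $Q$ points at $\rho=-\zeta'/n$ and $Q$ points at $\rho=t+\zeta'/n$. To first order, an inner and an outer point together add at least $(|(u,1)\cdot z|-\zeta')_+$ to $\Phi$. For one of these directions, $|(u,1)\cdot z|\ge|z|/\sqrt d$.

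We allow every added point an angular error $\varepsilon$. We allow a radial error $\varepsilon$ for the balancing points, and $\varepsilon/n$ for the $K=d+4dQ$ guide and wall points.

(iii) **The new optimum.** The enlarged instance still converges to $\mu$, so its optima have $|z|=o(n)$. In that range, linearizing the value of $n\rho$ at an added point causes an error $o(1)|z|$. For large $n$, the function $\Phi^+$ of the enlarged instance therefore satisfies
$$\Phi^+(z)\ge\Phi(z)-G\cdot z+c_1\sum_j|a_j\cdot z|+Q\Big(\frac{|z|}{\sqrt d}-\zeta'\Big)_+-C_Q\,\varepsilon(1+|z|).$$

For $|z|\ge\zeta$, the first two terms total at least $-C_1(1+|z|)$, and the wall term is at least $Q|z|/(2\sqrt d)$. Choosing $Q$ large and then $\varepsilon$ small makes $\Phi^+$ positive there. For $\zeta'/4\le|z|\le\zeta$, it is positive by (4.2) and (4.3), once $\varepsilon$ is small and $n$ is large.

Since $\Phi^+(0)=0$, every optimum has $|z|<\zeta'/4$. Take also $\varepsilon<\zeta'/4$. At any optimum, only the $d$ guide points can then lie on the boundary. Moreover, the guide and wall points are exactly the points with gap less than $2\zeta'/n$.

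(iv) **The probability.** Consider a sample of size $n+J+K$. For a set $S$ of $K$ indices, let $\mathcal E_S$ be the event that every optimum is an annulus with at most $d$ boundary points, at which exactly the points indexed by $S$ have gap less than $2\zeta'/n$. These events are disjoint. The construction and the lower bound on the density give $\Pr(\mathcal E_S)\ge cn^{-K}$. Summing over the $\binom{n+J+K}{K}$ sets $S$ proves (b). □

## 4.2 Application to an Oval Ring

The following region is a simple model for measurements of a slightly oval part.

**Example 4.1.** *Let $0\le t<1$, and let $\mu$ be uniform on*
$$\{(R+s)(\cos\phi,\sin\phi):\ |s-\tfrac12\cos2\phi|\le1\}.$$
*For every sufficiently large fixed $R$, the three-point heuristic fails with probability bounded away from zero as $n\to\infty$.*

*Proof.* Write $r=R-t/2+c$ and $u=(\cos\phi,\sin\phi)$. The annulus $(X,c)=0$ has $F\le2$. The region is symmetric about the origin, and
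$$L(\rho(P))+L(\rho(-P))\ge|\rho(P)-\rho(-P)|-t\ge\frac{2|P\cdot X|}{|P|+|X|}-t .$$
So $F\ge c_2\min\{|X|,R\}-t/2$ for an absolute constant $c_2>0$, and strips have $F\ge c_2R-t/2$. For large $R$, the minimizers are therefore annuli with $X$, and hence $c$, bounded independently of $R$.

As $R\to\infty$, $F$ converges uniformly on bounded sets to the convex function
$$F_\infty(X,c)=E\big(|s-X\cdot u-c|-t/2\big)_+ .$$
Here $\phi$ is uniform, and $s-\tfrac12\cos2\phi$ is independent of $\phi$ and uniform on $[-1,1]$. At $(X,c)=0$, the mean slope given $\phi$ is $\tfrac12\cos2\phi$. So the gradient of $F_\infty$ vanishes there, and its Hessian is $\operatorname{diag}(\tfrac12,\tfrac12,1)$.

The circles $s=\pm t/2$ lie in the interior of the region. Integrating first in $s$ shows that $F$ is smooth in $(X,c,1/R)$ near zero. For large $R$ it therefore has a unique minimizer, which tends to zero and has positive definite Hessian. Thus $\mu$ is regular. Finally,
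$$R\,H_{22}\to E\big[\tfrac12\cos2\phi\,\cos^2\phi\big]=\tfrac18>0,$$
so Theorem 4.1(b) applies. □

# Chapter 5. Conclusions

## 5.1 Summary

The three-point behaviour seen in experiments is a consequence of log-concavity. Provided every annulus leaves a fixed fraction of a log-concave distribution uncovered, demand sufficiently close to that distribution forces $d+1$ points onto the optimal boundary. For independent samples with a large effective number of points, a finite enumeration then solves the problem exactly with high probability. The bounds do not depend on the shape or elongation of the distribution.

A large sample alone is not enough. On a thin oval ring, the probability that the heuristic misses the optimum does not tend to zero.

## 5.2 Future Work

The constants in Theorems 2.1 and 3.1 come from a compactness argument and are not explicit. Explicit values would show how many points are needed in practice. Theorem 4.1 does not cover a matrix $H$ that is negative semidefinite and singular, and part (b) does not determine the limiting failure probability. The annulus with fixed radius, proposed in [1] for undesirable facilities, needs a different argument because its inner and outer weights need not balance.
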